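\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\om}{\omega}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title[Real-time estimation of the derivative]{Real-time estimation of the derivative of the regression function: exact minimax risk at every latency}
\author{Claude}
\date{Autonomous unpublished manuscript}

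\begin{abstract}
A signal is sampled in noise, and its $k$-th derivative at time $t$ must be announced by time $t+\tau$. We find the asymptotic minimax risk over Sobolev balls of smoothness $\beta$, with its exact constant, for every latency $\tau$ and every noise law with finite Fisher information. One recursive estimator attains it without knowing the smoothness, the radius or the noise law. The constant is computed at both ends of the latency scale. At zero latency, the constant for the velocity is given by the root of $a\arctan a=\beta-1$, and more than $35$ times as many observations are needed as in retrospective estimation. At a latency of $d$ bandwidths, the optimal variance exceeds Pinsker's by an amount equivalent to $(\beta-k)^2\log 2/(3\pi^2d^3)$ as $d\to\infty$.
\end{abstract}

\maketitle

\section{Introduction}

Many monitoring systems react to the speed of a signal rather than to its level. In valvometry, the gap between the shells of an oyster is recorded every $1.6$ seconds, and unusual opening or closing speeds warn of pollution. With this application in view, Bercu, Capderou and Durrieu \cite{BCD} differentiated the recursive Nadaraya--Watson estimator, proved consistency and asymptotic normality, and compared the variances of several estimators and kernels.

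Their theory is for independent design points, so that observations are available on both sides of the point of interest. An alarm, however, needs the present velocity, or the velocity a moment ago, and the data then lie almost entirely on one side. Moreover, the validation criterion of \cite{BCD} involves the unknown derivative. Three questions arise. How accurately can a derivative be known in real time? What is gained by waiting a little? Can the best accuracy be reached by a recursion that tunes itself?

For retrospective estimation, the exact minimax risk goes back to Pinsker \cite{Pin}. His theorem was made adaptive in \cite{EP}, and was extended to regression in \cite{Nus}, to general noise in \cite{Ef96} and to derivatives in \cite{Ef98}. For on-line estimation, Chow, Khasminskii and Liptser \cite{CKL} and Goldentayer and Liptser \cite{GL} showed that recursions of Kalman type track a function of known smoothness and its derivatives at the optimal rate. The adaptive causal estimators of the function itself in \cite{GN,BW} are optimal up to logarithmic factors. Data-driven windows are studied in \cite{CM} for recursive density estimators and in \cite{ME} for causal differentiators. Optimal differentiators for bounded deterministic noise are constructed in \cite{SH}.

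The closest work on exact causal risks is that of Golubev \cite{Go} and Golubev and Pinsker \cite{GP84,GP85}, on minimax filtering, interpolation and extrapolation of the responses of a known linear system, together with robust Wiener filtering \cite{KP}. We take from this literature the principle of a saddle point between a linear filter and a stationary Gaussian signal.

We answer the three questions for derivatives of every order and for every latency. We first identify the exact asymptotic minimax risk among all estimators. We then attain it with a single recursive estimator which knows nothing about the signal or the noise, and needs no moment of the noise. Finally, we solve the underlying extremal problem at zero latency, and find the exact speed at which Pinsker's constant is recovered as the latency grows. To our knowledge, neither these constants nor a sharp adaptive on-line differentiator appear in the literature.

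Section \ref{S-EST} describes the problem and the estimator. The theorems are stated in Section \ref{S-TR}, and Section \ref{S-NUM} evaluates them for the velocity. The proofs occupy Appendices \ref{A-LOW}, \ref{A-UP} and \ref{A-KER}.

\section{Real-time estimation of the derivative}\label{S-EST}

The observations arrive at the known rate $n$ and satisfy, for all $i\geq1$,
\begin{equation}\label{MODEL}
Y_i=f(i/n)+\veps_i .
\end{equation}
We fix an integer $k\geq1$ and estimate $\theta=f^{(k)}$. An estimator $\wh\theta$ has \emph{latency} $\tau\in[0,1]$ if, for each $t$, $\wh\theta(t)$ depends only on the $Y_i$ with $i/n\leq t+\tau$, and possibly on an independent randomization. Its risk is
\[
\mathcal R_n(\wh\theta,f)=\dE\int_{\delta_n}^1\bigl(\wh\theta(t)-\theta(t)\bigr)^2dt,
\qquad \delta_n=\frac1{\log n}.
\]
The short initial period is left out because nothing can be estimated before some data have arrived.

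Our estimator depends only on $n$, $k$ and $\tau$, and it is enough to define it for large $n$. Let $N$ be the least power of two with $N\geq\log n$, and put
\[
\nu=\lceil\log\log n\rceil,\qquad \lambda=2^{\lceil\sqrt{\log n}\rceil},\qquad \Delta=N^3/n .
\]
Let $\cG$ be the set of scales $g=2^j\Delta$, $j\in\mathbb N$, lying in $[n^{-1/(2k+1)},\lambda^{-2}]$. It has at most $N$ elements. To each $g$ we attach the bandwidth $h=\lambda g$ and the radius $r_g=\lambda(ng^{2k+1})^{-1/2}$.

\smallskip\noindent\emph{Batches.}
Batch $i$ consists of the $N^3$ observations made during $((i-1)\Delta,i\Delta]$. The first $N^2$ are used for validation and the others for training. Let $Z_i$ and $Z_i'$ be the lower medians of the training and validation observations, truncated to $[-N,N]$. A sequence $(x_i)$ is set to zero for $i\leq0$, and is identified with the step function equal to $x_i$ on $[i\Delta,(i+1)\Delta)$. Define the difference, the exponential smoother and the moving average by
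\[
(\nabla x)_i=\frac{x_i-x_{i-1}}{\Delta},\qquad
(\sE_gx)_i=\frac{g(\sE_gx)_{i-1}+\Delta x_i}{g+\Delta},\qquad
(\sM_gx)_i=\frac\Delta g\sum_{0\leq l<g/\Delta}x_{i-l}.
\]

\noindent\emph{Pilots and features.}
For $g\in\cG$, put
\begin{equation}\label{PILOTS}
F=\bigl[1-(1-\sE_g^{k+1})^\nu\bigr]Z,\qquad R=\nabla^kF,\qquad
T=\nabla^k\bigl[1-(1-\sM_g^{k+1})^\nu\bigr]Z'.
\end{equation}
Let $\Pi_i$ be the projection on $[R_i-r_g,R_i+r_g]$, and let $\overline T_i=\Pi_iT_i$. This quantity will replace the unknown derivative in the validation criterion.

The \emph{raw sequences} are $(F_{i-1})_i$ and, for $0\leq l\leq N^2$, the averages of $\cos(l(Y-F_{i-1})/N)$ and of $\sin(l(Y-F_{i-1})/N)$ over the training observations $Y$ of batch $i$. The feature vector $x_i$ consists of $R_i$ and of all the numbers
\[
(\sE_h^mW)_{i+ah/\Delta},\qquad W\text{ raw},\quad 1\leq m\leq N,\quad a\in\{0,\tfrac1N,\tfrac2N,\dots,N\},\quad ah\leq\tau .
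\]
Its dimension is $O(N^5)$.

\smallskip\noindent\emph{On-line validation.}
Let $J$ be the set of $i$ such that $[i\Delta,(i+1)\Delta)$ meets $[\delta_n,1]$. For each $g$, cut the integers into blocks of $h/\Delta$ consecutive indices, and draw $U_j$ uniformly in block $j$, independently of everything else. For $i$ in block $j$, let $\cU(i)=J\cap\{U_{j-2},U_{j-4},\dots\}$.

We define $\wh\theta^g$ from the largest scale downwards, with $\wh\theta^{2g}=0$ at the largest one. The two candidates at scale $g$ are $c_i^0=\Pi_i\wh\theta_i^{2g}$ and
\[
c_i^1=\Pi_i\Bigl(R_i+x_i^\top\Bigl(n^{-2}\mathrm{Id}+x_ix_i^\top+\sum_{u\in\cU(i)}x_ux_u^\top\Bigr)^{-1}\sum_{u\in\cU(i)}(\overline T_u-R_u)x_u\Bigr).
\]
Then $\wh\theta^g_i$ is the mean of $c_i^0$ and $c_i^1$ with weights proportional to
\[
\pi_e\exp\Bigl(-\frac1{8r_g^2}\sum_{u\in\cU(i)}(c_u^e-\overline T_u)^2\Bigr),\qquad \pi_0=1-n^{-2},\quad\pi_1=n^{-2}.
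\]
Our estimator $\wh\theta_n$ is $\wh\theta^g$ at the smallest scale. It has latency $\tau$.

All these quantities can be updated recursively. The pilot $T$ is needed only at the instants $U_j$, which can be drawn one block ahead, and it is then a running sum with explicit weights. For $\tau=0$, the number of stored reals and the number of operations per observation are bounded by a power of $\log n$. For $\tau>0$, one adds delay lines of duration $\tau$.

Several ingredients are borrowed: block medians \cite{BCZ}, comparison across scales \cite{Lep}, one-step correction by an estimated score \cite{Bic}, the Vovk--Azoury--Warmuth forecaster \cite{Vovk,AW}, exponential weights \cite{CBL}, and interleaving under delayed feedback \cite{WO}.

\section{Theoretical results}\label{S-TR}

We write $\|\cdot\|$ for the norm of $L^2(\dR)$. For a deterministic function $K$, let $\wh K(\om)=\int K(u)e^{-\ii\om u}du$. There are two assumptions.
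\begin{itemize}
\item[$(\mathcal A_1)$] For some real $\beta>k$ and some $Q,M>0$, the function $f$ belongs to
\[
\Sigma=\Bigl\{f:\dR\to\dR\ :\ \frac1{2\pi}\int|\om|^{2\beta}|\wh f(\om)|^2d\om\leq Q,\ \ \|f\|\leq M\Bigr\}.
\]
\item[$(\mathcal A_2)$] The $\veps_i$ are independent, with a common absolutely continuous density $\varpi$ whose Fisher information $I=\int\varpi'^2/\varpi$ is finite.
\end{itemize}
The noise need not be integrable, centered or symmetric. Throughout, $\gamma=\beta-k$.

For $d\in[0,\infty]$, let $\cK_d$ be the space of real kernels $K\in L^2(\dR)$ vanishing on $(-\infty,-d)$. Used with bandwidth $h$, such a kernel has latency $dh$. Define
\[
B(K)=\operatorname*{ess\,sup}_{\om}\frac{|\wh K(\om)-(\ii\om)^k|}{|\om|^\beta},\qquad
V(d)=\min\bigl\{\|K\|^2:K\in\cK_d,\ B(K)\leq1\bigr\},
\]
\begin{equation}\label{RHO}
\rho_n(\tau)=\inf_{h>0}\Bigl\{Qh^{2\gamma}+\frac{V(\tau/h)}{nIh^{2k+1}}\Bigr\}.
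\end{equation}
The first theorem applies to all estimators, even those that know $\beta,Q,M$ and $\varpi$.

\begin{thm}\label{T-LOW}
Under $(\mathcal A_1)$ and $(\mathcal A_2)$, for every sequence $(\tau_n)$ in $[0,1]$ and all estimators $\widetilde\theta_n$ of latency $\tau_n$,
\[
\liminf_{n\to\infty}\ \rho_n(\tau_n)^{-1}\sup_{f\in\Sigma}\mathcal R_n(\widetilde\theta_n,f)\geq1 .
\]
\end{thm}

The second shows that this bound is exact and that adaptation costs nothing.

\begin{thm}\label{T-UP}
For every sequence $(\tau_n)$ in $[0,1]$, the estimator $\wh\theta_n$ of Section \ref{S-EST} with latency $\tau_n$ satisfies
\[
\lim_{n\to\infty}\ \rho_n(\tau_n)^{-1}\sup_{f\in\Sigma}\mathcal R_n(\wh\theta_n,f)=1
\]
for all $\beta,Q,M$ as in $(\mathcal A_1)$ and all noise laws as in $(\mathcal A_2)$.
\end{thm}

These two theorems are proved in Appendices \ref{A-LOW} and \ref{A-UP}. If $\tau_nn^{1/(2\beta+1)}$ tends to $d=0$ or to $d=\infty$, Lemma \ref{L-G} and minimization in \eqref{RHO} give
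\begin{equation}\label{ENDS}
\rho_n(\tau_n)\sim(2\beta+1)\Bigl(\frac Q{2k+1}\Bigr)^{\frac{2k+1}{2\beta+1}}\Bigl(\frac{V(d)}{2\gamma nI}\Bigr)^{\frac{2\gamma}{2\beta+1}}.
\end{equation}

We now compute $V$. For a real monic polynomial $p$ of degree $k$, put
\[
L_p(\om)=\log^+\frac{|p(\ii\om)|^2}{|\om|^{2\beta}},\qquad
W_p(s)=\exp\Bigl(\frac1{2\pi}\int\frac{L_p(\om)}{s-\ii\om}\,d\om\Bigr).
\]
Since $L_p$ has compact support, $W_p$ is analytic for $\re s>0$ and near infinity.

\begin{thm}\label{T-ZERO}
There is a real monic polynomial $p$ of degree $k$ such that $s^kW_p(s)=p(s)+O(1/s)$ at infinity. For any such $p$, the unique kernel attaining $V(0)$ has Laplace transform $s^k-p(s)/W_p(s)$, and
\begin{equation}\label{VZERO}
V(0)=\frac{\gamma}{\pi(2k+1)}\int_\dR\bigl(|p(\ii\om)|^2-|\om|^{2\beta}\bigr)_+d\om .
\end{equation}
For $k=1$, if $a>0$ is the root of $a\arctan a=\beta-1$, then
\begin{equation}\label{VONE}
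V(0)=\frac{4(\beta-1)(\beta-1+3\beta a^2)}{9\pi(2\beta+1)}\,(1+a^2)^{3/(2\beta-2)}.
\end{equation}
\end{thm}

\begin{thm}\label{T-LONG}
We have
\[
V(\infty)=\frac{2\gamma^2}{\pi(2k+1)(\beta+k+1)(2\beta+1)},\qquad
\lim_{d\to\infty}d^3\bigl(V(d)-V(\infty)\bigr)=\frac{\gamma^2\log2}{3\pi^2}.
\]
\end{thm}

Both are proved in Appendix \ref{A-KER}. The value $V(\infty)$ is classical: it turns \eqref{ENDS} into Pinsker's formula.

\begin{rem}
For centered noise of variance $\sigma^2$, a linear estimator has the same risk as under Gaussian noise. By Theorem \ref{T-LOW}, it cannot improve on \eqref{RHO} with $\sigma^2$ in place of $1/I$. Hence no linear kernel, local polynomial or Kalman differentiator is asymptotically minimax unless the noise is Gaussian.
\end{rem}

\section{Numerical values for the velocity}\label{S-NUM}

By \eqref{ENDS}, a real-time estimator matches the best retrospective one only if its sampling rate is multiplied by $V(0)/V(\infty)$. For $k=1$, this factor is
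\[
\frac{V(0)}{V(\infty)}=\frac{2(\beta+2)}3\Bigl(1+\frac{3\beta a^2}{\gamma}\Bigr)(1+a^2)^{3/(2\gamma)} .
\]
Since $a^2>\gamma$, it exceeds $8(1+3\gamma/4)(1+\gamma)^{3/(2\gamma)}$. The inequality $\log(1+x)\geq2x/(2+x)$ then shows that it exceeds $8e^{3/2}>35$ for every $\beta>1$. Some rounded values follow.
\[
\begin{array}{l|cccc}
\beta&3/2&2&3&4\\ \hline
a&0.765&1.162&1.857&2.516\\
\text{ratio of sampling rates}&58.4&87.5&168.7&285.0\\
\text{ratio of risks}&2.76&5.98&18.7&43.3
\end{array}
\]
For $\beta=2$, Theorem \ref{T-LONG} gives $V(d)/V(\infty)-1\sim10\log2/(\pi d^3)$. All these statements are asymptotic. The tuning sequences of Section \ref{S-EST} were chosen for the proof, and we make no claim about moderate sample sizes.

\appendix

\section{Proof of the lower bound}\label{A-LOW}

For $q>0$ and $d\in[0,\infty]$, let $G(q,d)=\inf\{qB(K)^2+\|K\|^2:K\in\cK_d\}$. The dilated kernel $h^{-k-1}K(\cdot/h)$ has bias constant $h^\gamma B(K)$ and squared norm $h^{-2k-1}\|K\|^2$. Hence $\rho_n(\tau)$ is the infimum of $QB(K)^2+\|K\|^2/(nI)$ over $\cK_\tau$, and for every $h>0$,
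\begin{equation}\label{SCALE}
\rho_n(\tau)=\frac{G(nIQh^{2\beta+1},\tau/h)}{nIh^{2k+1}} .
\end{equation}

\begin{lem}\label{L-G}
The function $G$ is finite, positive and continuous on $(0,\infty)\times[0,\infty]$. The infimum defining it is unchanged if $K$ is restricted to the kernels
\begin{equation}\label{NICE}
\wh K(\om)=P_0(z)+e^{\ii a\om}P_1(z),\qquad z=\frac1{1+\ii\om},
\end{equation}
where $P_0,P_1$ are real polynomials vanishing at $0$, and $a$ is a dyadic rational with $a=0$ or $0<a<d$.
\end{lem}

\begin{proof}
Fix an integer $m>\beta$ and put $\wh K_0=(\ii\om)^k[1-(1-z^{k+1})^m]$. As $\ii\om z=1-z$, this is a polynomial in $z$ vanishing at $0$. The function $b_0=|\wh K_0-(\ii\om)^k|/|\om|^\beta$ is bounded and tends to $0$ at $\om=0$. So $G$ is finite.

The sublevel sets of $B$ are convex and closed in $L^2$, hence weakly closed. By weak compactness, the infima defining $G$ and $V$ are attained, and $G$ is lower semicontinuous in $d$. It is positive because $B(0)=\infty$.

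Let $K_*$ be a minimizer, and put $\wh K_1(\om)=\eta^{-1}\int_{1-\eta}^1c^{-k}\wh K_*(c\om)dc$ for a small $\eta>0$. Then $K_1\in\cK_d$, $B(K_1)\leq B(K_*)$ and $\|K_1\|\leq(1-\eta)^{-k-1/2}\|K_*\|$. Moreover $\wh K_1$ is continuous, at $0$ because $B(K_1)<\infty$, and it vanishes at infinity by the Cauchy--Schwarz inequality.

Multiply $K_1$ by a wide triangular window and translate it slightly to the right. The result has compact support in $[-a,\infty)$ for an admissible $a$. By completeness of the Laguerre polynomials, it can be approximated in $L^1\cap L^2$ by a polynomial times $e^{-u}\mathbf 1_{u>-a}$. Thus $\wh K_1$ is a limit, both uniform and in $L^2$, of functions $\wh K_2=e^{\ii a\om}P(z)$ with $P(0)=0$.

It remains to repair the low frequencies. For $0<\alpha<1$ and an integer $j$, let
\[
\Phi=\Bigl((1-z)\sum_{0\leq l<j}(1-\alpha)^lz^l\Bigr)^m=\Bigl(\frac{\ii\om}{\ii\om+\alpha}\Bigr)^m\bigl(1-(1-\alpha)^jz^j\bigr)^m .
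\]
Then $\wh K=(1-\Phi)\wh K_0+\Phi\wh K_2$ has the form \eqref{NICE}, and
\begin{align*}
B(K)&\leq\|(1-\Phi)b_0\|_\infty+\|\Phi\|_\infty B(K_1)+2^m\alpha^{-\beta}\|\wh K_2-\wh K_1\|_\infty,\\
\|\wh K-\wh K_1\|&\leq\|(1-\Phi)(\wh K_0-\wh K_1)\|+2^m\|\wh K_2-\wh K_1\|.
\end{align*}
Choose $\alpha$ small, then $j$ large, then $K_2$. The right-hand sides come arbitrarily close to $B(K_1)$ and $0$, which proves the second assertion. It also gives upper semicontinuity in $d$. Finally, $G(q',d)\leq\max(1,q'/q)G(q,d)$ gives joint continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-LOW}]
Define $h$ by $nIQh^{2\beta+1}=1$. Passing to subsequences, we may assume that $\tau_n/h\to d\in[0,\infty]$. Fix $\eta>0$ and $d'>d$, with $d'=\infty$ if $d=\infty$.

\emph{The prior.} Let $S$ range over the even, nonnegative, bounded, compactly supported functions with $\frac1{2\pi}\int|\om|^{2\beta}S<1$, and put
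\[
\mathcal J(K,S)=\frac1{2\pi}\int|\wh K(\om)-(\ii\om)^k|^2S(\om)d\om+\|K\|^2 .
\]
This is affine in $S$, and convex and weakly lower semicontinuous in $K$. Its supremum over $S$ is $B(K)^2+\|K\|^2$. Apply the minimax theorem \cite{Fan} on the weakly compact ball $\|K\|^2\leq G(1,d')$ of $\cK_{d'}$, outside of which $\mathcal J\geq G(1,d')$. We obtain one $S$ such that
\begin{equation}\label{LFS}
\mathcal J(K,S)\geq G(1,d')-\eta\qquad\text{for all }K\in\cK_{d'} .
\end{equation}
Choose a smooth compactly supported $\chi$, with $0\leq\chi\leq1$ and $\chi=1$ near $[0,1]$, such that $\kappa=\|\chi\|^2\frac1{2\pi}\int|\om|^{2\beta}S<1$. Let $\xi$ be the centered stationary Gaussian process with covariance $\frac1{2\pi}\int S(\om)e^{\ii\om u}d\om$. Its paths are smooth. The prior is
\[
f(t)=A\chi(t)\xi(t/h),\qquad A^2=\frac1{nIh}=Qh^{2\beta}.
\]
We have $\dE\|f\|^2\to0$ and
\[
\dE\,\frac1{2\pi}\int|\om|^{2\beta}|\wh f|^2=\frac Q{4\pi^2}\iint|h\om+x|^{2\beta}|\wh\chi(\om)|^2S(x)\,d\om\,dx\longrightarrow\kappa Q .
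\]
The unit ball of the Cameron--Martin space consists of the functions $A\chi\,u(\cdot/h)$ with $\wh u=\sqrt S\,\wh v$ and $\|v\|\leq1$. Multiplication by $\chi$ is bounded on the Sobolev space of order $\beta$, so these functions have Sobolev norm $O(Ah^{1/2-\beta})=O(\sqrt h)$. Gaussian concentration for the two seminorms defining $\Sigma$ gives $\dP(f\notin\Sigma)\leq2e^{-c/h}$.

Let $\overline\theta$ be $\widetilde\theta_n$ truncated to $[-1,1]$. Then $(\overline\theta-\theta)^2\leq(\widetilde\theta_n-\theta)^2+(|\theta|-1)_+^2$, and $\theta(t)$ is Gaussian with variance $O(h^{2\gamma})$ on $[0,1]$. Using the Cauchy--Schwarz inequality on $\{f\notin\Sigma\}$, we get
\begin{equation}\label{BAYES}
\sup_{f\in\Sigma}\mathcal R_n(\widetilde\theta_n,f)\geq\int_{\delta_n}^1\dE\bigl(\overline\theta(t)-\theta(t)\bigr)^2dt-o(1/n),
\end{equation}
where the expectation now includes the prior.

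\emph{The Bayes risk.} Fix $t\in[\delta_n,1]$, and let $i$ range over $1\leq i\leq n(t+\tau_n)$. Write $\theta(t)=c^\top X$ and $f(i/n)=a_i^\top X$, with $X$ a standard Gaussian vector of finite dimension. For a vector $v$, the joint score of $(X,Y)$ in the direction $v$ is $\ell=-v^\top X-\sum_i(a_i^\top v)(\varpi'/\varpi)(\veps_i)$. Integration by parts gives $\dE[(\overline\theta(t)-\theta(t))\ell]=c^\top v$, while $\dE\ell^2=|v|^2+I\sum_i(a_i^\top v)^2$. Optimizing over $v$ yields the van Trees inequality \cite{GiL},
\begin{align*}
\dE\bigl(\overline\theta(t)-\theta(t)\bigr)^2&\geq c^\top\Bigl(\mathrm{Id}+I\sum_ia_ia_i^\top\Bigr)^{-1}c\\
&=\min_w\Bigl\{\dE\Bigl(\theta(t)-\sum_iw_if(i/n)\Bigr)^2+\frac1I\sum_iw_i^2\Bigr\}.
\end{align*}
Put $b=1/(nh)$ and $u_i=(t-i/n)/h$, so that $u_i\geq-d'$ for large $n$. Define $\kappa_i$ by $w_i\chi(i/n)=h^{-k}b\kappa_i$. Since $\chi^2\leq1$, the expression in braces is at least
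\[
\frac1{nIh^{2k+1}}\Bigl[\frac1{2\pi}\int\Bigl|(\ii\om)^k-b\sum_i\kappa_ie^{-\ii\om u_i}\Bigr|^2S(\om)d\om+b\sum_i\kappa_i^2\Bigr].
\]
The kernel $K=\sum_i\kappa_i\mathbf 1_{[u_i,u_i+b)}$ lies in $\cK_{d'}$ and has $\|K\|^2=b\sum\kappa_i^2$. Its transform is $b\sum\kappa_ie^{-\ii\om u_i}$ times $(1-e^{-\ii b\om})/(\ii b\om)$. This factor has modulus at most $1$, and equals $1+O(b)$ on the support of $S$. So the square root of the bracket is at least $\mathcal J(K,S)^{1/2}-O(b)$, uniformly in $t$ and $w$.

By \eqref{LFS} and \eqref{BAYES}, the lower limit of $nIh^{2k+1}\sup_\Sigma\mathcal R_n$ is at least $G(1,d')-\eta$. Let $\eta\to0$ and $d'\to d$, and conclude with \eqref{SCALE} and Lemma \ref{L-G}.
\end{proof}

\section{Proof of the adaptive upper bound}\label{A-UP}

Let $v_n=n^{-\gamma/(2\beta+1)}$, so that $\rho_n(\tau_n)\asymp v_n^2$. The constants below do not depend on $n$, on $g\in\cG$ or on $f\in\Sigma$. Since $\beta>1$, both $\|f\|_\infty$ and $\|f'\|$ are bounded on $\Sigma$.

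For a random function $x$, let $\|x\|_J^2$ be the expected integral of $x^2$ over the cells indexed by $J$, and let $\|x\|_*^2=\sup_t\dE\int_t^{t+1}x^2$. Then $\|x\|_J\leq\|x\|_*$ for large $n$. A filter $\Gamma$ with weights $(\gamma_l)$ acts on functions by $\Gamma x(t)=\sum_l\gamma_lx(t-l\Delta)$. We write $|\Gamma|_1$ and $|\Gamma|_2$ for the norms of its weights, so that $\|\Gamma x\|_*\leq|\Gamma|_1\|x\|_*$.

The weights of $\sE_g^m$ form a negative binomial law. By Markov's exponential inequality, their mass at time lags larger than $u$ is at most $2^me^{-u/(4g)}$. For $m\leq N$, $g\leq1/\lambda$ and $u=\delta_n/3$, this is smaller than every power of $1/n$. All inputs are $O(N^2)$, and the raw sequences are $N$-Lipschitz functions of $F$. In the first two lemmas we may therefore extend \eqref{MODEL} to all $i\in\mathbb Z$ and run the filters from $-\infty$. On $J$, this changes the pilots and features by less than every power of $1/n$.

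Choose $c_0$ with $\dP(|\veps_1|>c_0)\leq1/4$. Let $\eta_i$ be the lower median of the training errors of batch $i$, truncated to $[-c_0,c_0]$, and let $\mu_n=\dE\eta_i$. By Hoeffding's inequality, the truncation acts with probability at most $e^{-N^2/8}$. When it does not act, and $n$ is large,
\[
|Z_i-f(t)-\eta_i|\leq o_i:=\int_{(i-1)\Delta}^{(i+1)\Delta}|f'|\qquad\text{for }t\in[i\Delta,(i+1)\Delta).
\]
The step function $(o_i)$ has $L^2$ norm at most $2\Delta\|f'\|$. Hence
\begin{equation}\label{MED}
Z=f+\eta+z,\qquad\|z\|_*\leq C\Delta,\qquad|z|\leq CN .
\end{equation}
The same holds for $Z'$, with independent variables $\eta'_i$ built from the validation errors. Let $\Gamma_F,\Gamma_R,\Gamma_T$ be the three filters in \eqref{PILOTS}, and put $\zeta=\Gamma_T(\eta'-\dE\eta')$.

\begin{lem}\label{L-PILOT}
There is $c>0$ such that, for all $g\in\cG$,
\[
e_g:=\|\overline T-\theta-\zeta\|_J\leq CNg^\gamma+Cn^{-c}v_n .
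\]
\end{lem}

\begin{proof}
Let $\mathsf A$ be $\sE_g$ or $\sM_g$. Then $|\mathsf A|_1=1$, $|\mathsf A|_2^2\leq\Delta/g$ and $|\nabla\mathsf A|_1\leq2/g$. The polynomial $1-(1-x^{k+1})^\nu$ is divisible by $x^{k+1}$, and the absolute values of its coefficients sum to at most $2^\nu\leq2N$. So for $\Gamma=\Gamma_R$ or $\Gamma_T$,
\begin{equation}\label{NORMS}
|\Gamma|_1\leq CNg^{-k},\qquad|\Gamma|_2^2\leq\frac{CN^5}{ng^{2k+1}},\qquad
|\Gamma_F|_1\leq2N,\qquad|\Gamma_F|_2^2\leq\frac{4N^5}{ng}.
\end{equation}
The symbol $b(\om)$ of $\mathsf A$ satisfies $|b|\leq1$ and $|1-b|\leq g|\om|$. Hence
\begin{equation}\label{SYMB}
|1-b^{k+1}|^\nu\leq2N\bigl((k+1)g|\om|\bigr)^\alpha\qquad\text{for }0\leq\alpha\leq\nu .
\end{equation}
The symbol $s_\Delta=(1-e^{-\ii\om\Delta})/\Delta$ of $\nabla$ satisfies $|s_\Delta|\leq|\om|$ and $|s_\Delta^k-(\ii\om)^k|\leq C|\om|^k\min(1,\Delta|\om|)$. With $\alpha=\gamma$, Plancherel's formula gives
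\[
\|\Gamma f-\theta\|\leq CNg^\gamma+C\Delta^{\min(1,\gamma)}.
\]
Also $\|\Gamma z\|_*\leq CN\Delta g^{-k}\leq Cn^{-1/2}$, and $\Gamma$ annihilates constants. Put $\zeta^R=\Gamma_R(\eta-\mu_n)$. Since $\gamma/(2\beta+1)<\min(1/2,\gamma)$, both $T-\theta-\zeta$ and $R-\theta-\zeta^R$ obey the stated bound. Finally, $|\overline T-T|=(|T-R|-r_g)_+$, whence
\[
|\overline T-\theta-\zeta|\leq2|T-\theta-\zeta|+|R-\theta-\zeta^R|+\bigl(|\zeta|+|\zeta^R|-r_g\bigr)_+ .
\]
By \eqref{NORMS} and Hoeffding's inequality, the last term has second moment at most $C\lambda^2\exp(-c\lambda^2/N^5)$. This is smaller than every power of $1/n$.
\end{proof}

For large $n$, there is $g_*\in\cG$ such that $h_*=\lambda g_*$ satisfies $q_n:=nIQh_*^{2\beta+1}\in[1,2^{2\beta+1})$. In particular, $h_*^\gamma\asymp v_n$. Passing to subsequences, we assume that $q_n\to q$ and $\tau_n/h_*\to d$.

\begin{lem}\label{L-ORACLE}
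Let $\delta>0$. For large $n$, there is a deterministic vector $w$ with $|w|^2\leq Cn$ such that, with the features of scale $g_*$, the sequence $\theta^*_i=w^\top x_i$ satisfies $\|\theta^*-\theta\|_J^2\leq(1+\delta)^3\rho_n(\tau_n)$ for all $f\in\Sigma$.
\end{lem}

\begin{proof}
Write $g,h$ for $g_*,h_*$. By Lemma \ref{L-G}, fix $K$ of the form \eqref{NICE} with $qB(K)^2+\|K\|^2\leq(1+\delta)G(q,d)$.

Integration by parts and density in $L^2(\varpi)$ show that $I$ is the supremum of the ratio $(\dE\psi'(\veps_1))^2/\dE\psi^2(\veps_1)$ over smooth compactly supported $\psi$. Periodize such a $\psi$ with a large period $2^j\pi$, take a Fej\'er mean, center it and normalize it. We obtain a trigonometric polynomial $\psi$ with dyadic rational frequencies such that
\[
\dE\psi(\veps_1)=0,\qquad\dE\psi'(\veps_1)=1,\qquad\dE\psi^2(\veps_1)\leq(1+\delta)/I .
\]
Let $W_i$ be $F_{i-1}$ plus the average of $\psi(Y_j-F_{i-1}+\mu_n)$ over the training indices $j$ of batch $i$. Put
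\[
\theta^*(t)=\Gamma W(t):=h^{-k}\bigl[P_0(\sE_h)W(t)+P_1(\sE_h)W(t+ah)\bigr].
\]
For large $n$, this is a combination of a bounded number of features, with coefficients $O(h^{-k})=O(\sqrt n)$.

Let $d_j=f(j/n)+\mu_n-F_{i-1}$, which is determined by the batches before $i$, and let $D_i=\max_j|d_j|$. The argument of $\psi$ is $\veps_j+d_j$. Uniformly in real $y$, the variable $\psi(\veps_1+y)$ has mean $y+O(y^2)$ and variance at most $\dE\psi^2(\veps_1)+C|y|$. Therefore
\begin{equation}\label{PSEUDO}
W=f+\mu_n+\xi+O(o+D^2),
\end{equation}
where $o=(o_i)$, and $(\xi_i)$ is a martingale difference sequence with
\[
\dE\xi_i^2\leq\frac{(1+\delta)/I+C\,\dE D_i}{N^3-N^2}.
\]
By \eqref{MED}, $F-f-\mu_n=u+\Gamma_F(\eta-\mu_n)+\Gamma_Fz$ with $u=\Gamma_Ff-f$. By \eqref{SYMB}, $\|u\|\leq CNg^\beta$, so $\|u\|_\infty^2\leq\|u\|\|u'\|\leq CN^2g^\beta$. Since $D(t)\leq|F-f-\mu_n|(t-\Delta)+o(t)$, we deduce from \eqref{MED} and \eqref{NORMS} that
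\[
\|D^2\|_*\leq C\Bigl(N^2g^{3\beta/2}+\frac{N^5}{ng}+N^3\Delta\Bigr)\ll h^\beta .
\]
As $|\Gamma|_1\leq Ch^{-k}$, the remainder in \eqref{PSEUDO} contributes a term of smaller order than $v_n$ to $\theta^*$. The constant $\mu_n$ contributes nothing, because $\wh K(0)=0$.

The symbol of $\sE_h$ is $z_\Delta=1/(1+hs_\Delta)$, where $\re s_\Delta\geq0$. It differs from $1/(1+\ii h\om)$ by at most $\Delta|\om|/2$. So the symbol of $\Gamma$ is $h^{-k}\wh K(h\om)+O(h^{-k}\Delta|\om|)$, and
\[
\|\Gamma f-\theta\|\leq\sqrt Q\,B(K)h^\gamma+Ch^{-k}\Delta .
\]
For $|\om|\leq\pi/\Delta$ we also have $|z_\Delta|^2\leq1/(1+4h^2\om^2/\pi^2)$. Parseval's formula and dominated convergence give $|\Gamma|_2^2\sim\Delta h^{-2k-1}\|K\|^2$. The $\xi_i$ are centered and orthogonal, and $\Delta/(N^3-N^2)\sim1/n$. Consequently, up to a factor tending to $1$ uniformly on $\Sigma$, $\|\theta^*-\theta\|_J^2$ is at most
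\[
QB(K)^2h^{2\gamma}+\frac{(1+\delta)\|K\|^2}{nIh^{2k+1}}\leq(1+\delta)\frac{q_nB(K)^2+\|K\|^2}{nIh^{2k+1}} .
\]
The claim follows from \eqref{SCALE} and the continuity of $G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-UP}]
We use two deterministic bounds on regret, that is, on the excess of a cumulative squared loss over that of a competitor.
\begin{itemize}
\item If the candidates and the target lie at each round in an interval of length $2r$, exponential weighting at rate $1/(8r^2)$ has regret at most $8r^2\log(1/\pi_e)$ against candidate $e$. This is the bound for exp-concave losses \cite[Section 3.3]{CBL}.
\item Consider $m$ rounds, with targets bounded by $r$ and $D$ features bounded by $X$. The Vovk--Azoury--Warmuth forecaster with ridge parameter $\alpha$ has regret at most $\alpha|w|^2+Dr^2\log(1+mX^2/\alpha)$ against any vector $w$ \cite[Theorem 1]{Vovk}.
\end{itemize}
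Apply them separately to the even and the odd blocks. The projection $\Pi_i$ can only decrease the distance to $\overline T_i$, the features are bounded by $n$, and $R_i$ is itself a feature. We obtain
\begin{equation}\label{REGRET}
\sum_{j:\,U_j\in J}\bigl(\wh\theta^g_{U_j}-\overline T_{U_j}\bigr)^2\leq\sum_{j:\,U_j\in J}\bigl(X_{U_j}-\overline T_{U_j}\bigr)^2+\mathrm{Reg}
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(a)] $g$ is arbitrary, $X=\wh\theta^{2g}$ and $\mathrm{Reg}=32r_g^2/n^2$;
\item[(b)] $g=g_*$, $X=\theta^*$ and $\mathrm{Reg}=CN^6r_g^2$.
\end{enumerate}
The values of $\wh\theta^g$, $X$ and $\overline T$ on block $j$ do not depend on $U_j$. Taking expectations in \eqref{REGRET} gives
\[
\|\wh\theta^g-\overline T\|_J^2\leq\|X-\overline T\|_J^2+h\,\mathrm{Reg}.
\]
Now use the identity
\[
(\wh\theta^g-\theta)^2-(X-\theta)^2=(\wh\theta^g-\overline T)^2-(X-\overline T)^2+2(\wh\theta^g-X)(\overline T-\theta).
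\]
Every $u\in\cU(i)$ satisfies $u<i-h/\Delta$. By induction on the scale, $\wh\theta_i^g$ and $X_i$ involve validation observations only from batches $l<i-h/\Delta$. In contrast, $\zeta_i$ involves only the validation errors of batches $l>i-\nu(k+1)g/\Delta$, and $\nu(k+1)g\leq h$ for large $n$. So $\zeta_i$ is centered and independent of $\wh\theta_i^g-X_i$.

With $x=\|\wh\theta^g-\theta\|_J$ and $y=\|X-\theta\|_J$, it follows that $x^2-y^2\leq h\,\mathrm{Reg}+2(x+y)e_g$. Completing the squares, we get
\begin{equation}\label{CHAIN}
\|\wh\theta^g-\theta\|_J\leq\|X-\theta\|_J+2e_g+\sqrt{h\,\mathrm{Reg}} .
\end{equation}
Use (b) at $g_*$, then (a) at each smaller scale. In case (b), the last term of \eqref{CHAIN} is at most $Ch_*^{1/2}N^3\lambda^{k+3/2}v_n=o(v_n)$. In case (a), it is $O(\lambda/n)$. By Lemma \ref{L-PILOT},
\[
\sum_{g\leq g_*}e_g\leq C\bigl(N^2\lambda^{-\gamma}+Nn^{-c}\bigr)v_n=o(v_n).
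\]
Hence $\|\wh\theta_n-\theta\|_J\leq\|\theta^*-\theta\|_J+o(v_n)$ uniformly on $\Sigma$. As $\delta$ is arbitrary in Lemma \ref{L-ORACLE}, the upper limit in Theorem \ref{T-UP} is at most $1$. Theorem \ref{T-LOW} gives the lower limit.
\end{proof}

\section{Proofs of the results on the optimal kernels}\label{A-KER}

\begin{proof}[Proof of Theorem \ref{T-ZERO}]
\emph{Existence of $p$.} Write $p(s)=s^k+a_1s^{k-1}+\dots+a_k$. As $L_p$ is even, we have near infinity
\begin{equation}\label{LOGW}
\log W_p(s)=\sum_{j\geq0}\frac{(-1)^jm_{j}}{s^{2j+1}},\qquad m_j=\frac1{2\pi}\int\om^{2j}L_p(\om)d\om .
\end{equation}
Let $w_j$ be the coefficient of $s^{-j}$ in $W_p$. We need a fixed point of $(a_j)_{j\leq k}\mapsto(w_j)_{j\leq k}$.

Suppose that $|a_j|\leq A^j$ for all $j$, where $A^\gamma\geq k+1$. Then $|p(\ii\om)|\leq(k+1)\max(A,|\om|)^k$. Hence $L_p\leq2\beta\log^+(A_1/|\om|)$, where $A_1^\beta=(k+1)A^k$. It follows that $m_j\leq CA_1^{2j+1}$, and $|w_j|\leq CA_1^j\leq A^j$ for $j\leq k$ and large $A$, because $k<\beta$. The map is continuous by dominated convergence, so Brouwer's theorem applies.

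\emph{Optimality.} Put $W=W_p$, $E_*=p/W$, $H_*=s^k-E_*$ and $S=e^{L_p}-1$. The function $W$ is outer in the right half-plane, where $|W|\geq1$, and $|W(\ii\om)|^2=1+S(\om)$. So $H_*$ is bounded on bounded subsets of the half-plane, and it is $O(1/s)$ at infinity. Thus $H_*$ belongs to the Hardy space $H^2$, and is the Laplace transform of a kernel $K_*\in\cK_0$. On the axis, $|E_*|=\min(|p|,|\om|^\beta)$. Hence $B(K_*)\leq1$, and $|E_*|=|\om|^\beta$ wherever $S>0$.

On the axis, the conjugate of $H_*-SE_*$ is $X(s)=(-s)^k-p(-s)W(s)$. By \eqref{LOGW}, $W(s)W(-s)=1$ near infinity, so that $X(s)=H_*(-s)=O(1/s)$ there.

Let $K\in\cK_0$ have Laplace transform $H$, with $B(K)<\infty$. The function $(H-H_*)X$ belongs to the Smirnov class. Its boundary values are locally bounded, because $|H-H_*|\leq C|\om|^\beta$, and they are integrable at infinity. By Smirnov's theorem it belongs to $H^1$, so its integral along the axis vanishes \cite[Chapter II]{Gar}. With $\mathcal J$ as in Appendix \ref{A-LOW}, this gives
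\begin{equation}\label{PYTH}
\mathcal J(K,S)=\mathcal J(K_*,S)+\frac1{2\pi}\int|H-H_*|^2(1+S)\,d\om .
\end{equation}
Let $U=\frac1{2\pi}\int|\om|^{2\beta}S=\frac1{2\pi}\int(|p(\ii\om)|^2-|\om|^{2\beta})_+$. Then $\mathcal J(K_*,S)=U+\|K_*\|^2$, while $\mathcal J(K,S)\leq B(K)^2U+\|K\|^2$. So $K_*$ is the unique kernel attaining $V(0)$.

Applying \eqref{PYTH} to the dilates of $K_*$ gives $c^{2\gamma}U+c^{-2k-1}V(0)\geq U+V(0)$ for all $c>0$. The derivative at $c=1$ must vanish, so $2\gamma U=(2k+1)V(0)$. This is \eqref{VZERO}.

\emph{The case $k=1$.} Here $p(s)=s+b$ with $b=m_0>0$. The support of $L_p$ is $[-\Omega,\Omega]$, where $\Omega^2+b^2=\Omega^{2\beta}$. Put $a=b/\Omega$, so that $\Omega^{2\beta-2}=1+a^2$. After an integration by parts, the equation $b=m_0$ reads
\[
a=\frac1\pi\int_0^1\log\frac{x^2+a^2}{(1+a^2)x^{2\beta}}\,dx=\frac2\pi\Bigl(\beta-1+a\arctan\frac1a\Bigr),
\]
that is, $a\arctan a=\beta-1$. Moreover,
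\[
U=\frac{\Omega^3}\pi\Bigl(\frac13+a^2-\frac{1+a^2}{2\beta+1}\Bigr)=\frac{2\Omega^3(\beta-1+3\beta a^2)}{3\pi(2\beta+1)},
\]
and \eqref{VONE} follows.
\end{proof}

At long latency, the excess variance comes from the corner of Pinsker's filter at its cut-off frequency. Magnifying this corner leads to the following obstacle problem. We write $x_\pm=\max(\pm x,0)$.

\begin{lem}\label{L-OBST}
For real $r\in L^2(\dR)$ with $r(x)\geq-x_-$, let
\[
\Lambda(r)=\int(2x_+r+r^2)\,dx+\frac1{2\pi}\int_{|\xi|>1}|\wh r(\xi)-\xi^{-2}|^2d\xi .
\]
The minimum of $\Lambda$ is $\log2/(3\pi)$. It is approached by compactly supported Lipschitz functions $r$.
\end{lem}

\begin{proof}
Put $\mu=(\log2)/\pi$ and $A(s)=\exp(\mu\arctan s)$ for $\re s>0$. Then $|A(\ii\xi)|^2=1+\mathbf 1_{|\xi|>1}$. Let $y_\pm$ vanish on $(-\infty,0]$ and have Laplace transform $A(s)^{\pm1}/s^2$. The functions $(A^{\pm1}-1\mp\mu s)/s^2$ belong to $H^2$. Hence $y_\pm(x)=x\pm\mu+g_\pm(x)$ for $x>0$, with $g_\pm\in L^2(0,\infty)$.

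We first check that $y_\pm\geq0$. The function $A^{\pm1}=2^{\pm1/2}\exp(\mp\mu\arctan(1/s))$ extends analytically off the segment $[-\ii,\ii]$. Its value at $\ii\xi$ is $e^{\pm\ii\mu\artanh\xi}$ on the right side of the segment, and $2^{\pm1}$ times this on the left side. Contracting the inversion contour onto the segment gives, for $x>0$,
\[
y_\pm'(x)=\frac{1+2^{\pm1}}2+\frac{1-2^{\pm1}}\pi\int_0^1\frac{\sin(\xi x\pm\mu\artanh\xi)}\xi\,d\xi .
\]
The integral has modulus at most $\int_0^\pi\frac{\sin u}u du+\mu\pi^2/8<\pi$. So $y_\pm'$ is positive and bounded.

Put $r_*(x)=y_-(\mu-x)-x_-$ and $S(x)=y_+(x-\mu)$. Then $r_*$ is admissible, is Lipschitz and vanishes for $x\geq\mu$. The function $S$ is nonnegative and vanishes for $x\leq\mu$. Both $r_*$ and $S-x_+$ are in $L^2$, and their Fourier transforms are respectively
\[
\xi^{-2}\bigl(1-e^{-\ii\mu\xi}/\overline{A(\ii\xi)}\bigr)\qquad\text{and}\qquad\xi^{-2}\bigl(1-e^{-\ii\mu\xi}A(\ii\xi)\bigr).
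\]
The second equals $\wh r_*+\mathbf 1_{|\xi|>1}(\wh r_*-\xi^{-2})$. Expanding the squares, we find for every admissible $r$ that
\[
\Lambda(r)-\Lambda(r_*)\geq2\int S\,(r-r_*)=2\int_\mu^\infty Sr\geq0 .
\]

We now evaluate $\Lambda(r_*)$. Its second term is $\frac1{2\pi}\int_{|\xi|>1}\xi^{-4}d\xi/2=1/(6\pi)$. Since $x_++r_*(x)=g_-(\mu-x)$ for $x<\mu$, its first term is $\|g_-\|^2-\mu^3/3$. On the imaginary axis,
\[
|A^{-1}-1+\mu s|^2=|A|^{-2}-1-2\re\Psi(s),\qquad\Psi(s)=\frac{1+\mu s}{A(s)}-1+\frac{\mu^2s^2}2 .
\]
The function $\Psi(s)/s^4$ is analytic for $\re s>0$ and is $O(s^{-2})$ at infinity. At $0$ it has a simple pole with residue $(\mu+\mu^3)/3$. Therefore the principal value of $\int\Psi(\ii\xi)\xi^{-4}d\xi$ is $-\pi(\mu+\mu^3)/3$. Plancherel's formula gives $\|g_-\|^2=(\mu+\mu^3)/3-1/(6\pi)$, whence $\Lambda(r_*)=\mu/3$. The last assertion follows on multiplying $r_*$ by wide smooth cut-offs with values in $[0,1]$.
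\end{proof}

\begin{proof}[Proof of Theorem \ref{T-LONG}]
Write $\wh K=(\ii\om)^k\phi$. The constraint $B(K)\leq1$ reads $|1-\phi|\leq|\om|^\gamma$. For $d=\infty$, pointwise minimization gives $\phi_\infty=(1-|\om|^\gamma)_+$ and the stated value of $V(\infty)$. Let $K_\infty$ be the corresponding kernel. We show that $d^3(V(d)-V(\infty))$ tends to $(\gamma^2/\pi)\min\Lambda$.

\emph{Upper bound.} Fix an admissible, compactly supported Lipschitz function $r$, a number $0<\delta<1/4$, and an even integer $\ell>2\beta+4$. Write $\langle x\rangle=1+|x|$. Let $\sigma$ be smooth and odd, with $|\sigma|\leq1$, $\sigma=0$ on $[0,1-2\delta]$ and $\sigma=1$ on $[1-\delta,\infty)$. For large $d$, put
\[
\phi_1(\om)=\phi_\infty(\om)+\frac\gamma d\,r\bigl(d(1-|\om|)\bigr).
\]
Write $\phi_1=\wh\kappa$, and let $\ii v$ be the Fourier transform of $\sigma(u/d)\kappa(u)$. Then $v$ is real and odd, and $\phi_1+\ii v$ is the transform of a function supported in $[-(1-\delta)d,\infty)$.

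The function $v$ is the convolution of $\phi_1$ with $d\,\mathfrak h(d\,\cdot)$, where $\mathfrak h$ is an odd principal value kernel. The product $x\mathfrak h(x)$ is a Schwartz function because $\sigma'\in C_c^\infty$, and $\mathfrak h$ annihilates polynomials because $\sigma$ vanishes near $0$. Suppose that $|u^{(j)}(x)|\leq C_j|x|^{\alpha-j}$ for some $\alpha>0$, all $j$ and all $x\neq0$. Then $|\mathfrak h*u|\leq C\langle x\rangle^{-\ell}$, by Taylor's formula for $|x|\geq1$ and by H\"older continuity for $|x|\leq1$. The same bound holds for $\mathfrak h*r$.

After a smooth partition of unity and rescaling, this applies to $\phi_\infty$ with $\alpha=\gamma$ at $0$ and $\alpha=1$ at $\pm1$, uniformly in $d$. We obtain
\begin{equation}\label{VBOUND}
|v(\om)|\leq Cd^{-1}\langle d(|\om|-1)\rangle^{-\ell}+Cd^{-\gamma}\langle d\om\rangle^{-\ell},
\end{equation}
and $d\,|v(1-x/d)|\to\gamma|\mathfrak h*(x_++r)|(x)$. Since $2\gamma+2k+1>3$, dominated convergence gives
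\begin{equation}\label{COST}
\frac{d^3}{2\pi}\int\om^{2k}(\phi_1^2+v^2-\phi_\infty^2)\longrightarrow\frac{\gamma^2}\pi\Bigl[\int(2x_+r+r^2)+\frac1{2\pi}\int\sigma^2|\wh r-\xi^{-2}|^2\Bigr].
\end{equation}

It remains to enforce the constraint at a negligible cost. Let $\sinc x=\sin x/x$, and let $m$ be the convolution of $\langle x\rangle^{-\ell}$ with $\sinc^\ell(x/(2\ell))$. Then $m\asymp\langle x\rangle^{-\ell}$, and its inverse transform is supported in $[-1/2,1/2]$. Put
\[
e(\om)=d^{-2}m(d(\om-1))+d^{-2}m(d(\om+1))+d^{-\gamma}m(d\om).
\]
By $r\geq-x_-$ and \eqref{VBOUND}, there is $C_1$ such that
\[
1-\phi_1\leq|\om|^\gamma+C_1e\quad\text{everywhere},\qquad v^2\leq C_1|\om|^\gamma e\quad\text{for }|\om|\geq1/d .
\]
Let $\phi_2=\phi_1+2C_1e+\ii v$. For a large constant $C_2$ and $|\om|\geq C_2/d$, we have $0\leq\re(1-\phi_2)\leq|\om|^\gamma-C_1e$, and hence $|1-\phi_2|\leq|\om|^\gamma$. For $|\om|\leq C_2/d$, we have $|1-\phi_2|\leq C_3d^{-\gamma}$.

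Let $\chi(x)=(1-\sinc^{2\ell}(x/b))^\ell$. Choose $b$ so large that $2\ell^2/b\leq\delta$ and $\chi(x)\leq|x|^\gamma/C_3$ for $|x|\leq C_2$. Define $\phi$ by
\[
1-\phi(\om)=\chi(d\om)\bigl(1-\phi_2(\om)\bigr).
\]
Then $|1-\phi|\leq|\om|^\gamma$ everywhere. The multiplication enlarges the support in time by at most $\delta d$, so $(\ii\om)^k\phi$ is the transform of a kernel in $\cK_d$.

Moreover $\phi=\phi_1+\ii v+O(e)$, and $|\phi_1|+|v|+e\leq C\min(1,||\om|-1|+1/d)$. Hence
\[
\int\om^{2k}\bigl(|\phi|^2-\phi_1^2-v^2\bigr)=O\bigl(d^{-4}+d^{-\gamma-2k-1}\bigr)=o(d^{-3}).
\]
Letting $\delta\to0$ in \eqref{COST}, we get $\limsup d^3(V(d)-V(\infty))\leq\gamma^2\Lambda(r)/\pi$.

\emph{Lower bound.} Let $K$ attain $V(d)$, and let $K^e(u)=(K(u)+(-1)^kK(-u))/2$. Its transform is $(\ii\om)^k\re\phi$. The function $K-K^e$ is orthogonal to $K^e$, and has the same modulus as $K^e$ for $|u|>d$. Hence
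\begin{equation}\label{SPLIT}
V(d)-V(\infty)\geq\bigl(\|K^e\|^2-\|K_\infty\|^2\bigr)+\int_{|u|>d}K^e(u)^2du .
\end{equation}
With $\om=1-x/d$, put $r_d(x)=(d/\gamma)\,\om^k(\re\phi-\phi_\infty)(\om)$. By symmetry,
\[
d^3\bigl(\|K^e\|^2-\|K_\infty\|^2\bigr)=\frac{\gamma^2}\pi\int_{x<d}\Bigl(\frac{2d}\gamma\,\om^k\phi_\infty(\om)\,r_d+r_d^2\Bigr)dx .
\]
Both terms of the integrand are nonnegative, because $\re\phi\geq1-|\om|^\gamma$. By the upper bound, $r_d$ is therefore bounded in $L^2(\dR)$. Any sequence $d\to\infty$ has a subsequence along which $r_d$ converges weakly, and the constraint shows that the limit satisfies $r\geq-x_-$. The lower limit of the last display is then at least $(\gamma^2/\pi)\int(2x_+r+r^2)$.

Since $\beta>1$, the second derivative of $\wh K_\infty$ is an integrable function plus the atoms $\gamma(\pm\ii)^k$ at $\pm1$. Thus, as $|u|\to\infty$,
\[
K_\infty(u)=-\frac{\gamma}{\pi u^2}\re(\ii^ke^{\ii u})+o(u^{-2}).
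\]
We also have the exact identity $(K^e-K_\infty)(u)=\ii^k\gamma e^{\ii u}\,\wh r_d(u/d)/(2\pi d^2)$.

Let $\Theta_d(\xi)=d^2K^e(d\xi)$. Then $e^{-\ii d\xi}\Theta_d$ converges weakly in $L^2(|\xi|>1)$ to $\Xi=\ii^k\gamma(\wh r-\xi^{-2})/(2\pi)$. The real function $2\re(e^{\ii d\xi}\Xi)$ has squared norm tending to $2\int_{|\xi|>1}|\Xi|^2$, and its scalar product with $\Theta_d$ has the same limit. By the Cauchy--Schwarz inequality,
\[
\liminf d^3\int_{|u|>d}(K^e)^2=\liminf\int_{|\xi|>1}\Theta_d^2\geq\frac{\gamma^2}{2\pi^2}\int_{|\xi|>1}|\wh r-\xi^{-2}|^2 .
\]
Together with \eqref{SPLIT}, this gives $\liminf d^3(V(d)-V(\infty))\geq(\gamma^2/\pi)\min\Lambda$. Lemma \ref{L-OBST} completes the proof.
\end{proof}

\end{document}
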